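# Quality Sensing Replaces Coordination: Selfish UCB Reaches a Collision-Free Equilibrium in Restless Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secondary users share K restless Markov channels over an arbitrary interference graph of maximum degree less than K. Availability and quality are unknown and may differ from user to user. Every user runs the same deterministic single-user rule: select the channel that maximizes its mean sensed quality times an upper confidence bound (UCB) on its success rate. The rule uses no ranks, frames, regenerative cycles, collision flags, random moves or knowledge of the other users. We prove that if the quality readings have a density, however narrow, then for every exploration coefficient the network converges almost surely to a collision-free pure Nash equilibrium. Only O(ln n) of the first n slots are spent outside this equilibrium, and the leading constant of the number of collisions is found exactly. For identical, mutually interfering users the equilibrium is optimal and the regret is almost surely logarithmic, with an explicit polynomial constant. With constant readings the rule reduces to Selfish UCB, which is known to have linear regret.**

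***Index Terms*—Cognitive radio, opportunistic spectrum access, restless bandits, upper confidence bound, interference graph, learning in games.**

## I. Introduction

### A. Learning and Coordination in Opportunistic Spectrum Access

A secondary user (SU) in a network without infrastructure must learn which channels are good while keeping away from its neighbors. Modi, Mary and Moy [1] proposed to learn two attributes of a channel separately: its availability, and a quality read from the soft output of the spectrum sensor. They surround this idea with regenerative cycles, common frames and random ranks. These mechanisms require a collision flag and the number U of users, and they bring a factor $\binom{2U-1}{U}$ into the regret bound.

This paper shows that a separate quality estimate makes these mechanisms unnecessary for convergence. A reading is taken before transmission, so it is obtained even when the transmission collides. It influences nobody until its owner returns to that channel. The time of that return is therefore unpredictable to the neighbors, and this is enough to separate selfish learners.

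### B. Related Work

The UCB1 index is due to Auer *et al.* [2]. On restless channels adaptive sampling biases the sample mean, which is usually handled by regenerative cycles [3] or epochs [4]. Random ranks come from [5]. Stable allocations of restless channels are learned in [6], and over interference graphs in [7], with explicit allocation phases. For memoryless rewards there are protocols without collision information [8]–[10], including one that finds an approximate equilibrium [8], and protocols for user-dependent means [11]. Randomized decentralized coloring is studied in [12]. All these multi-user methods contain a mechanism designed for coordination; see the survey [13].

Letting every device simply run UCB was proposed in [14] and named *Selfish* in [15]. It works well in most runs, but users can lock into identical choices [15], and its regret is linear [9]. Trinh and Combes [16] suggested breaking the lock by perturbing the indices at random, and conjectured logarithmic regret for their algorithm. The idea that a small perturbation should suffice is theirs. Ours comes from the sensor, and we do not decide their conjecture. Convergence to equilibrium has been studied for exponential-weights learners [17], which randomize their actions.

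Products of separately estimated factors appear in [18]. Lemma 1 below is in the spirit of Weber's prevailing-charge argument [19]. In [1] quality enters through an additive term of order $\ln n/N$, where $N$ is the number of samples, and this term vanishes on a frequently used channel. We use a product instead, and rely on no theorem of [1].

### C. Contributions

- We bound how often one user switches or keeps failing on arrival, whatever its neighbors do (Theorem 1).
- We prove almost sure convergence to a collision-free pure equilibrium, for arbitrary user-dependent preferences and correlated restless channels. The number of users may far exceed K (Theorems 2–4).
- We find the exact asymptotic number of collisions and an explicit regret constant (Theorem 4 and Corollary 1).

The convergence and regret statements hold with probability one. We do not bound the expected regret or the time at which the network settles.

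### D. Paper Structure

Section II gives the model. Section III defines the policy and studies one user, and Section IV treats the network. Section V evaluates the constants and the cost of the policy, and Section VI concludes. The long proofs are in the appendices.

## II. Model and Problem Formulation

### A. System Model

There are $K\ge2$ channels and $U$ users, which are the vertices of an interference graph. In slot $t$, user $j$ selects, or *plays*, a channel $\mathcal A_j(t)$. Two neighbors *collide* if they select the same channel.

The state $S^{ij}(t)\in\{0,1\}$ equals 1 when channel $i$ is free at user $j$. It is a two-state Markov chain with respect to the history of the whole network, and it evolves whether or not it is observed. Its stationary probability of being free is $\pi_{ij}$, and its second eigenvalue is $\rho_{ij}$. Different chains may be dependent. In particular $S^{ij}$ may be the same for all $j$, as in [1].

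Each play of $i$ by $j$ produces a quality reading $R$ with mean $g_{ij}$. Readings are independent of each other and of the states, and their law depends only on the pair $(i,j)$. Thus, unlike [1], we do not let this law depend on the occupancy. A play *succeeds* if the channel is free and the user does not collide. It then earns $R$, and otherwise it *fails* and earns 0. A user needs to observe only its own readings and successes. Put $\mu_{ij}=\pi_{ij}g_{ij}$.

### B. Performance Criteria

An assignment $h=(h_1,\dots,h_U)$ is *proper* if neighbors have different channels. It is an *equilibrium* if, in addition, each $h_j$ maximizes $\mu_{ij}$ among the channels not assigned to a neighbor of $j$.

The setting of [1] has a complete graph and common means $\mu_1>\dots>\mu_K$. There we use the pathwise regret

$$\Phi(n)=n\sum_{i\le U}\mu_i-\sum_{t\le n}\sum_j\mu_{\mathcal A_j(t)}\mathbb 1\{j\text{ does not collide at }t\}.$$

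## III. The Policy and Its Single-User Analysis

Let $N^{ij}(t)$, $W^{ij}(t)$ and $G^{ij}(t)$ be the number of plays, the number of successes and the mean reading of the pair $(i,j)$ before slot $t$. Fix $\alpha>0$ and write $\ell(t)=\alpha\ln t$. The index is

$$B^{ij}(t)=G^{ij}(t)\left(\frac{W^{ij}(t)}{N^{ij}(t)}+\sqrt{\frac{\ell(t)}{N^{ij}(t)}}\right).\tag{1}$$

**Algorithm 1** (Selfish QoS-UCB, user $j$)

1. In slots $1,\dots,K$, play each channel once.
2. In each slot $t>K$, play a channel maximizing $B^{ij}(t)$, with any fixed rule for ties.

**Condition 1.** *(i) All transition probabilities are at least $p>0$. (ii) The readings of each pair are supported on an interval $[a,b]\subset(0,1]$, which may depend on the pair, with a density bounded above and away from zero there. (iii) Every user has fewer than $K$ neighbors. (iv) For each $j$, the means $\mu_{1j},\dots,\mu_{Kj}$ are distinct.*

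Constants $c,C>0$ depend only on the model and on $\alpha$. Superscripts are dropped when the pair is clear.

We split each slot into two operations. The *update* changes the statistics of the played channel with $\ell$ held fixed. It lowers $\ln B$ by at most $2/N$, and it moves a bounded index by $O(1/N)$. If the play fails, it changes $\ln B$ by at most

$$\frac{\xi-1/2}{N+1},\qquad \xi=\frac RG-1,\tag{2}$$

because $G$ is multiplied by $1+\xi/(N+1)$ and the other factor by at most $\sqrt{N/(N+1)}$.

The *tick* then replaces $\ell(t)$ by $\ell(t+1)$. It raises every $\ln B$ by at most $\frac12\ln\frac{\ell(t+1)}{\ell(t)}\le\frac1{t\ln t}$, and every $B$ by at most $(\sqrt{\ell(t+1)}-\sqrt{\ell(t)})/\sqrt N$.

A *visit* is a maximal run of slots that a user spends on one channel. A play is *cold* if no earlier play of the same visit has succeeded.

**Lemma 1.** *Fix a user, a channel $i$ and slots $K<u\le t$.*

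*(a) If $i$ is not played at $t$, or a visit to $i$ starts at $t$, then $B^i(t)\le B^i(u)\sqrt{\ell(t)/\ell(u)}$.*

*(b) If $t$ is a cold play of $i$, then*

$$\ln\frac{B^i(t)}{B^i(u)}\le\sum_{\text{cold failures of }i\text{ in }[u,t)}\frac{\xi-1/2}{N+1}+\sum_{u\le r<t}\chi(r).$$

*Here $\chi(r)$ is the tick of $\ln B^i$ if $i$ is not played at $r$, and otherwise the tick of one of the user's log-indices.*

*Proof:* Suppose $i$ is played in slots $r,\dots,e-1$ and $i'\ne i$ is played at $e$. Since $B^i(r)\ge B^{i'}(r)$ and $B^i(e)\le B^{i'}(e)$,

$$B^i(e)/B^i(r)\le B^{i'}(e)/B^{i'}(r).\tag{3}$$

The right side consists of ticks only. For (a), apply (3) to the part of each visit lying in $[u,t)$. For (b), apply (2) to the cold failures of each visit and (3) to the rest of that visit. ∎

**Theorem 1.** *Assume Condition 1. Let user $j$ follow Algorithm 1, and let the others follow any nonanticipating policies that do not see the readings of $j$. Then for large $T$,*

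$$\mathbb E\sum_{K<t\le T}\frac{\mathbb 1\{\text{the play of }j\text{ at }t\text{ is cold}\}}t\le C\ln\ln T.$$

*Proof:* See Appendix A. ∎

## IV. The Network of Selfish Users

From now on Condition 1 holds and all users follow Algorithm 1. A slot is *disturbed* if some user switches channel or collides in it. Let $D(t)$ count the disturbed slots before $t$.

**Lemma 2.** *Every disturbed slot contains a cold play.*

*Proof:* The first play of a visit is cold. Suppose two colliding neighbors have both succeeded during their current visits. Both were on the channel at the later of these two successes, which is impossible. ∎

By Theorem 1, disturbances are therefore rare on a logarithmic time scale. This does not yet give convergence. While a user is away, a neighbor can occupy its channel and take a long time to evict. With user-dependent preferences, evictions can travel around a cycle and grow. Theorem 2 finds times at which disturbances are polynomially rare, and Theorem 3 shows that evictions then stop growing.

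**Theorem 2.** *Almost surely there is $\theta>0$ such that $D(t)\le t^{1-\theta}$ for infinitely many $t$.*

*Proof:* See Appendix B. ∎

**Theorem 3** (Convergence)**.** *Almost surely $D(t)=O(t^{1/20})$, and there is a proper assignment $h$ that is played in all but $O(t^{1/15})$ of the first $t$ slots. A departure from $h$ at a large time $t$ lasts at most $\ln^5t$ slots.*

*Proof:* See Appendix C. ∎

**Theorem 4** (Equilibrium and constants)**.** *For every $\alpha>0$, almost surely $h$ is an equilibrium, and eventually at most one user at a time is away from its channel $h_j$. Let $v_j=\mu_{h_jj}$, and let $O_j$ be the set of channels assigned to neighbors of $j$. Then*

$$\lim_{n\to\infty}\frac{N^{ij}(n)}{\ln n}=\frac{\alpha g_{ij}^2}{v_j^2}\qquad(i\in O_j),\tag{4}$$

$$\limsup_{n\to\infty}\frac{N^{ij}(n)}{\ln n}\le\Big(1+\frac{|\rho_{ij}|}{p^3}\Big)^2\frac{\alpha g_{ij}^2}{(v_j-\mu_{ij})^2}\qquad(i\notin O_j\cup\{h_j\}).\tag{5}$$

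*If $\rho_{ij}=0$, then (5) holds as a limit, with equality. The number of slots up to $n$ that contain a collision is $\big(\alpha\sum_j\sum_{i\in O_j}g_{ij}^2/v_j^2+o(1)\big)\ln n$.*

*Proof:* See Appendix D. ∎

In particular, a user with $d$ neighbors ends on one of its own $d+1$ best channels.

**Corollary 1** (Regret)**.** *Suppose the graph is complete and the channel statistics are common to all users. Almost surely the users settle on the $U$ best channels, and*

$$\limsup_{n\to\infty}\frac{\Phi(n)}{\ln n}\le\alpha\sum_{k\le U}\Bigg[\sum_{i\le U,\ i\ne k}\frac{(\mu_k+\mu_i)g_i^2}{\mu_k^2}+\sum_{i>U}\Big(1+\frac{|\rho_i|}{p^3}\Big)^2\frac{g_i^2}{\mu_k-\mu_i}\Bigg].$$

*Proof:* An equilibrium occupies the $U$ best channels. If only the owner of $k$ is away and it plays $i$, the loss is $\mu_k+\mu_i$ for $i\le U$ and $\mu_k-\mu_i$ for $i>U$. Apply (4) and (5). ∎

Both the fluctuation of the readings and their separate treatment matter. Take two neighbors with the same initial order and tie rule. If their readings are equal constants, they collide forever. They also collide forever, even with continuous readings, if they apply UCB1 to the single reward $R\cdot\mathbb 1\{\text{success}\}$, since that reward is always zero. Under (1) they separate with probability one.

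## V. Numerical Values, Complexity and Fairness

We report no simulations, but the constants can be evaluated. Take the availabilities and mean qualities in Table II of [1], with two users. The equilibrium uses channels 3 and 5, for which $(\pi,g)=(0.75,0.79)$ and $(0.8,0.7)$. Theorem 4 gives asymptotically about $3.39\,\alpha\ln n$ collisions.

Algorithm 1 stores three numbers per channel and takes $O(K)$ operations per slot. The constant in Corollary 1 is a sum of $U(K-1)$ explicit terms and has no factor exponential in $U$.

If the users of Corollary 1 see the same states and run identical code, they are exchangeable. Each is then equally likely to end on each of the $U$ best channels.

## VI. Conclusion

Tracking quality separately from success lets deterministic selfish learners share restless spectrum without a coordination protocol. They converge almost surely to a collision-free equilibrium at logarithmic cost. When preferences differ, this equilibrium need not maximize total throughput. The settling time, and networks in which some user has $K$ or more neighbors, are left open.

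## Appendix A: Proof of Theorem 1

Fix the user. For $x>0$, let $u(x)$ be the first slot after $K$ at which all its indices are at most $e^{-x}$. Let $X=\sup\{x:u(x)\le T\}$, with $X=0$ if this set is empty. Put $x_0=\ln\ln T$.

**Step 1: Reduction.** Apply Lemma 1(b) from slot $K+1$ to the last cold play of $i$ up to $T$. The index at that play is at least $e^{-X}$. Hence the sum of $(1/2-\xi)/(N+1)$ over the cold failures of $i$ in $(K,T]$ is at most $X+C\ln\ln T$.

A reading is independent of the past and of the success of its play, so $\xi$ has conditional mean $g/G-1$. If $G_n$ is the mean of $n$ readings, then $\sum_n\mathbb E|g/G_n-1|/n<\infty$. Every play fails with conditional probability at least $p$, and $N+1\le t$. It therefore suffices to prove $\mathbb EX\le C\ln\ln T$.

**Step 2: Few collision-free plays have a low index.** Let $Z$ be the sum of $1/N$ over the collision-free plays in $(K,T]$ whose index is at most $e^{-x_0}$. Each of them succeeds with conditional probability at least $p$. At the $m$-th such success on a channel, $a(m-1)/N\le e^{-x_0}$. Hence

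$$\mathbb EZ\le C(1+e^{-x_0}\ln T)\le C.\tag{6}$$

**Step 3: The latest readings are hidden.** Call $x$ *live* if $u(x)\le T$ and, for every channel, replacing its latest reading by $b$ would make its index at $u(x)$ exceed $e^{-x}$.

Condition on $u(x)=u$ and on the whole history before $u$, except for the user's latest reading of each channel. Include in the conditioning any private randomness of the other users. Let $r_i$ be the value of the latest reading of $i$ that would give $B^i(u)=e^{-x}$.

Any values $R_i\le r_i$ produce the same history. Indeed, they keep the index of $i$ at most $e^{-x}$ after its last play, whereas every index played in $(K,u)$ exceeds $e^{-x}$ and involves no latest reading. So the latest readings are conditionally independent, and $R_i$ has its original law conditioned on $R_i\le r_i$.

The conditioning determines whether $x$ is live, and it determines the neighbors' choices at $u$. By Condition 1(iii), it therefore determines a channel $e$ that no neighbor selects at $u$.

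Let $E_\varepsilon(x)$ be the event that $u(x)\le T$ and $e$ is played at $u(x)$ with index in $[e^{-x-\varepsilon},e^{-x}]$. The derivative of $\ln B^e$ in the latest reading is $1/(N^eG^e)$. If $x$ is live, then $r_e<b$, so the conditional probability of $E_\varepsilon(x)$ is at least $(c-o(1))N^e\varepsilon$ as $\varepsilon\to0$. A given play belongs to $E_\varepsilon(x)$ for a set of $x$ of length at most $\varepsilon$. Fatou's lemma gives

$$c\int_{x_0}^\infty\mathbb P(x\text{ live})\,dx\le\liminf_{\varepsilon\to0}\mathbb E\int_{x_0}^\infty\frac{\mathbb 1_{E_\varepsilon(x)}}{\varepsilon N^e}\,dx\le\mathbb EZ.\tag{7}$$

**Step 4: Making all channels live together.** Let $\psi(x)=\ln\ell(\min\{u(x),T\})$. Call $x$ *slow* if $\psi(x)-\psi(x-z)>c_1z$ for some $z\in(0,1]$, where $c_1$ is chosen below. The function $\psi$ is nondecreasing, with total increase at most $\ln\ln T$. By the Hardy–Littlewood maximal inequality, the slow points have measure at most $C\ln\ln T$.

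Fix $x\ge x_0+1$ and a large constant $C_0$. For a channel $i$, let $t_i$ be its first play after $K$ at which

$$d:=N(x+\ln B)\le C_0+3.$$

Since $B\ge a\sqrt{\ell/N}$, the count $N$ at $t_i$ tends to infinity with $T$, uniformly in $x$. With $z=(C_0+3)/N$ we get $t_i\ge u(x-z)\ge u(x-1)$. An update lowers $\ln B$ by at most $2/N$. Therefore $d\ge C_0$ at $t_i$, and $t_i<u(x)$ whenever $u(x)$ is finite.

Let $N,G,d$ denote the values at $t_i$. Over a bounded number of further failures, with $\ell$ nearly constant, an update with reading $R$ lowers $\ln B$ by $(\sigma(R)+o(1))/N$, where

$$\sigma(R)=\vartheta+1-\frac RG,\qquad\vartheta=\frac{W+\frac12\sqrt{\ell N}}{W+\sqrt{\ell N}}\in[\tfrac12,1].$$

Put $\gamma=\min\{b-a,a/4\}$ and $\sigma_-=\sigma(a+\gamma)\in[1/4,2]$. On $[a,a+\gamma]$ the function $\sigma$ takes every value in $[\sigma_-,\sigma_-+\gamma]$. For $C_0$ large, there are an integer $n\le n_0:=4(C_0+4)$ and a number $\sigma^*\in[\sigma_-+\gamma/2,\sigma_-+3\gamma/4]$ with $n\sigma^*=d+\gamma/4$.

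For each of the $n$ plays of $i$ starting at $t_i$, require that the channel be busy and that $|\sigma(R)-\sigma^*|\le\gamma/(20n_0)$. Over all channels there are at most $Kn_0$ requirements, and each is met with conditional probability at least $c$ when it arises. So, given the past at $u(x-1)$, none is violated with probability at least some $c_2>0$.

Suppose none is violated, $u(x)\le T$, and $x$ is not slow. For $c_1$ small, the ticks add at most $\gamma/(20N)$ to $\ln B^i$ during $[t_i,u(x)]$. Thus $N(x+\ln B^i)$ is positive until the $n$-th play. From then until $u(x)$ it lies within $\gamma/10+o(1)$ of $-\gamma/4$, so that play is the last play of $i$ before $u(x)$. Replacing its reading by $a+\gamma$ would add at least $9\gamma/20-o(1)$, making the quantity positive. Hence $x$ is live.

We have shown that

$$c_2\,\mathbb P(u(x-1)\le T)\le\mathbb P(u(x-1)\le T<u(x))+\mathbb P(x\text{ slow})+\mathbb P(x\text{ live}).$$

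Integrating over $x\ge x_0+1$ and using (6) and (7) gives $c_2\,\mathbb E(X-x_0)^+\le C\ln\ln T$. ∎

## Appendix B: Proof of Theorem 2

Let $\Delta$ be the smallest of all the means and all the gaps between two means of one user. Put $\eta=\Delta/4$.

**Step 0: Typical paths.** For each chain,

$$S(t)-\pi=\frac{S(t)-\mathbb E[S(t)\mid\text{past}]}{1-\rho}+\frac\rho{1-\rho}\big(S(t-1)-S(t)\big).\tag{8}$$

The last term telescopes over a visit, and $1-\rho\ge2p$. The following bounds hold almost surely for all large $t$, all $u\le t$ and all pairs. They follow from the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, since there are polynomially many events for each $t$, each of probability $O(e^{-c\ln^2t})$.

**(T1)** Suppose $[u,t)$ contains $n$ plays of the pair, spread over $V$ visits, of which $z$ collide. Put $\omega=|\rho|V/(2p)+\sqrt n\ln t$. Then

$$-z-\omega\le W(t)-W(u)-\pi n\le\omega,\qquad\Big|\sum(R-g)\Big|\le\sqrt n\ln t.$$

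**(T2)** If $u>K$ and $[u,t)$ contains $n$ cold plays of the pair, at least $pn-\sqrt n\ln t$ of them fail. Over these failures, $|\sum\xi/(N+1)|\le C\ln t/\sqrt{N(u)}$.

For the last bound write $\xi=(R-g)/G+(g/G-1)$. The first term gives a martingale, and (T1) controls the second.

We also require (T2) for every *reduced run*. Such a run starts at a given slot and omits the slots in which some pair from a given set is played. Its visits and cold plays are defined from the remaining slots. Each of these selections is nonanticipating, and there are at most $2^{UK}t$ of them.

From (T1) we obtain

$$|B(t)-\mu|\le C\frac{D(t)+1}{N(t)}+C\frac{\ln t}{\sqrt{N(t)}}.\tag{9}$$

Let $w(T)$ be the sum of $1/t$ over disturbed slots $t\le T$. By Theorem 1, Lemma 2 and Fatou's lemma, $\liminf w(T)/\ln\ln T<\infty$ almost surely. Fix a small constant $\varepsilon$. There is then a random $c_3\in(0,1/10]$ such that $w(s^{1+c_3})-w(s)\le\varepsilon$ for arbitrarily large $s$. For such $s$, we have $D(t)\le2\varepsilon t$ on the window $[s/\varepsilon,s^{1+c_3}]$.

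The rest of the proof is deterministic. A *subwindow* means an interval with at least a fixed fraction of the logarithmic length of the current window.

**Step 1: Homes.** For $\varepsilon$ small, (9) shows that every pair with $N(t)\ge\sqrt\varepsilon\,t/(2K)$ has index within $\eta$ of its mean. Hence a user's most played channel can be overtaken only by a better one. Pass to a subwindow on which this channel is a fixed $h_j$ for every $j$, and call it the user's *home*.

A worse channel is played only while its count is below $\sqrt\varepsilon\,t$. If a better channel reached this count at time $t$, the home would not be played during $[t,2Kt]$ and would cease to be the most played channel. After trimming both ends of the window, we therefore have $N^{h_jj}(t)\ge(1-0.1/U)t$ for all $j$.

Pass to a subwindow in which no count crosses any of the values $s^{4^{-k}}$, $1\le k\le UK+2$. Then, for some $\beta\in[4^{-UK-1},1/4]$, every pair is throughout either *small*, with $N\le s^{\beta/4}$, or *large*, with $N\ge s^\beta$. Put $\zeta=s^{-\beta/4}$.

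Start the window at a slot $s_1$ in which all users are at home. Define

$$y_j(t)=B^{h_jj}(t)-\mu_{h_jj},\qquad e_j(t)=\min_{s_1\le u\le t}y_j(u).$$

**Step 2: Disturbances require new minima.** Consider the reduced run from $s_1$ that omits the slots in which a small pair is played. There are at most $UKs^{\beta/4}$ such slots. The index of a large pair that is played in the window stays in $[\Delta/2,2]$. All ticks and omitted slots together change its logarithm by $O(\zeta)$, counted in absolute value.

The proof of Lemma 1(b), combined with (T2), now gives the following. If $t$ is a cold play of $i$ in the reduced run and $s_1\le u\le t$, then

$$\ln B^i(t)+\frac{\#\{\text{cold failures of }i\text{ in }[u,t)\}}{2t}\le\ln B^i(u)+C\zeta.\tag{10}$$

Take for $u$ the last retained play of the home at or before the time where $e_j(t)$ is attained. At that slot $B^i$ does not exceed the home index. Hence every cold play of the reduced run satisfies

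$$\mu_{h_jj}+e_j(t)\le B^{ij}(t)\le\mu_{h_jj}+e_j(t)+C\zeta.\tag{11}$$

Let $t\le t'\le3t$. Apply (10) between the first and last cold plays of a pair in $[t,t')$, and use (11) and (T2). The pair has at most $Ct(\zeta+e_j(t)-e_j(t'))$ cold plays there.

Lemma 2 holds in the reduced run. Moreover, every disturbed slot is omitted, follows an omitted slot, or is disturbed in the reduced run. Thus

$$D(t')-D(t)\le Ct\Big(\zeta+\max_k\,[e_k(t)-e_k(t')]\Big).\tag{12}$$

**Step 3: Home indices relax to their means.** By (T1), the home satisfies $Ny_j=g(W-\pi N)+O(t\zeta)$. Let $t=\lfloor t'/2\rfloor$ and $q=N^{h_jj}(t)/N^{h_jj}(t')\le0.6$. Then (T1) and (12) give

$$|y_j(t')-q\,y_j(t)|\le C_1\Big(\zeta+\max_k\,[e_k(t)-e_k(t')]\Big).\tag{13}$$

We also have, after increasing $C_1$,

$$y_j(t)\le\max\{e_j(t),0\}+C_1\zeta.\tag{14}$$

To see this, let $u$ be the later of the time where $e_j(t)$ is attained and the start of the latest home visit of the reduced run. By (11), $y_j(u)\le e_j(t)+C\zeta$. The home has $O(s^{\beta/4})$ actual visits in $[u,t)$. The upper bound in (T1) then gives $N(t)y_j(t)\le N(u)y_j(u)+Ct\zeta$, and (14) follows.

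**Step 4: Large minima stop moving.** Put $\Gamma=40(C_1+1)$ and $\varphi_0=s^{-\theta_0}$, with $\theta_0\le\beta/4$ to be chosen. Each $e_j$ is monotone. Pass to a subwindow in which none of them crosses a point $\pm\Gamma^r\varphi_0$, $0\le r\le U+1$. The fraction of length retained does not depend on $\theta_0$.

For some $\varphi=\Gamma^r\varphi_0$, every user is throughout either *inner*, with $|e_j|\le\varphi$, or *outer*, with $|e_j|\ge\Gamma\varphi$ and constant sign.

The total variation of $\ln|e_j|$, summed over outer users, is at most $U\theta_0\ln s$. For $\theta_0$ small relative to $c_3$, the first logarithmic half of the window therefore contains an interval $[t_*,2^{U+1}t_*]$ on which each outer $e_j$ changes by at most $|e_j(t_*)|/\Gamma$.

Order the outer users by decreasing $|e_j(t_*)|$. We claim that for the $m$-th of them, $e_j$ is negative and is constant on $[2^mt_*,2^{U+1}t_*]$.

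Assume this for the earlier ones, put $E=|e_j(t_*)|$, and take $t'$ in the stated interval. The right side of (13) is at most $3C_1E/\Gamma\le0.1E$.

- If $e_j>0$, then (13) and (14) give $y_j(t')<0.8E$. This contradicts $e_j(t')\ge(1-1/\Gamma)E$.
- If $e_j<0$, then $y_j(t')\ge0.6\,e_j(t)-0.1E>e_j(t)$, so no new minimum occurs at $t'$.

This proves the claim.

Now continue slot by slot. If no outer minimum has moved from $2^Ut_*$ through $t'-1$, the right side of (13) is at most $3C_1\varphi$, since one slot moves a home index by $O(1/t')$. The second case above shows again that no outer minimum moves at $t'$.

So only inner users contribute to (12) from $2^{U+1}t_*$ until the end $s_2$ of the window, and

$$D(s_2)\le2^{U+1}t_*+C\varphi s_2\le s_2^{1-\theta}$$

for some $\theta>0$ that does not depend on $s$. ∎

## Appendix C: Proof of Theorem 3

We may take the exponent of Theorem 2 to be a rational $\theta\le0.9$. Call $t$ *calm* if $D(t)\le4t^{1-\theta}$. Put $m=\lceil\ln^4t\rceil$ and $L=\ln^5t$. Steps 1–3 concern slots within $L$ of a large calm time $t$.

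**Step 1: Surplus.** Fix a user. Let $h$ be its most played channel at $t$, again called its home, and let $v$ be the mean of $h$. By (9), $B^h=v+o(1)$. The last play of $h$ occurred no earlier than $(t-1)/K$. By Lemma 1(a), every channel that is unplayed, or on which a visit is starting, has index at most $v+o(1)$.

Thus a visit to $i\ne h$ starts at index $v+o(1)$. Since $|\mu_i-v|\ge\Delta$, (9) forces

$$N^i\le C(D+\ln^2t)\le Ct^{1-\theta}\tag{15}$$

at the start of such a visit.

During a visit to $i\ne h$, let $\lambda=v+o(1)$ be the largest other index. Define the *surplus* $Q=N(B^i-\lambda)$. The user stays while $Q>0$ and cannot stay when $Q<0$.

Consider $n$ consecutive plays. Use primes for final values and $\delta$ for increments. Then

$$\delta Q=G'\,\delta\big(W+\sqrt{\ell N}\big)+\frac{W+\sqrt{\ell N}}{N+n}\sum(R-G)-\delta(N\lambda).\tag{16}$$

Here $N\ge c\ell$, because all indices were bounded at the last play of $h$. Hence $G=g+o(1)$. Also $\delta(N\lambda)=(v+o(1))n$ and $\delta\sqrt{\ell N}\le\sqrt{\ell n}+o(n)$. Using (T1), we obtain

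$$|\delta Q|\le Cn,\qquad\delta Q=g\,\delta W-vn+o(n+\ln^3t).\tag{17}$$

If $z$ of these plays collide, then $\delta W=\pi n+O(z)+o(n+\ln^3t)$. If all of them collide, then $\delta W=0$.

**Step 2: Few switches.** Call a user a *resident* if it plays its home at $t$, and a *mover* otherwise.

During $[t,t+L]$, a resident's home index moves by $O(L/t)$. By Lemma 1(a), each of its visits starts at index $B^h(t)+O(L/t)$. By (15), a visit away from home therefore starts with $Q\le1$.

If a resident visits $i\ne h$ twice in this period, the last play of the earlier visit must have left $B^i$ within $O(L/t)$ of $B^h(t)$.

Consider any play with $N\le t^{1-\theta}\ln t$ and index at least $\eta$. Given the past and the success indicator, the new index is affine in the reading, with slope at least $c/N$. It lands within $L\ln t/t$ of the user's largest index at $t$ with conditional probability at most $t^{-\theta/2}$. The probability of $k$ such plays in $[t,t+L]$ is at most $((L+1)t^{-\theta/2})^k$, which is summable for $k=\lceil5/\theta\rceil$.

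Hence, almost surely, for every rational $\theta$ and all large calm $t$, the residents together switch at most $k_0=k_0(\theta)$ times in $[t,t+L]$.

**Step 3: Disturbances end quickly and leave no user on a worse channel.** Call $t$ *peaceful* if the $m$ slots ending at $t$ are undisturbed and every user plays a channel at least as good as its home. We claim:

*A large calm peaceful slot $t$ is followed within $L$ slots by a peaceful slot at which each user's channel is at least as good as at $t$.*

If $t+1$ is undisturbed, it is such a slot. Suppose it is disturbed.

Each mover has played a channel of mean at least $v+\Delta$ for $m$ slots without collision. So its surplus is at least $\Delta m/2$, by (17). Until some mover switches, a mover can collide only with a resident that is away from home. That resident collides throughout its visit, so by (17) it leaves within $\ln^3t$ slots. The mover thus suffers at most $k_0\ln^3t=o(m)$ collisions, and its surplus stays positive. Hence no mover switches in $[t,t+L]$.

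There are now at most $k_0$ switches in all. For any constant $C_2$, there is therefore a slot $\tau\ge t$ with $\tau-t=O(m)$ that is followed by $C_2(\tau-t+m)$ slots without a switch.

At $\tau$, a resident that is away has surplus at most $C(\tau-t)+1$. Suppose it collides during this stretch, or its channel is worse than its home. Since the assignment is constant on the stretch, (17) makes its surplus negative before the stretch ends, provided $C_2$ is large. This is impossible.

Every collision involves a resident that is away. So the last slot of the stretch has the required properties, which proves the claim.

**Step 4: Calm persists.** Suppose $D(t)\le t^{1-\theta}$ with $t$ large. Put $\bar D=D(t)+t^{1/20}$. Let $t'\le2t$ be the last slot with $D(t')\le2\bar D$. All slots in $[t/2,t']$ are calm.

Only $O(t^{1-\theta}\ln^4t)$ slots of $[t/2,t]$ fail to be peaceful, by (9). Starting from a peaceful one, Step 3 produces a chain of peaceful slots that passes $t'$. Each gap in this chain has length at most $2L$ and begins when a resident leaves its home.

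Fix a user and channels $h\ne i$. We count its departures from home $h$ to $i$ in $[t,t')$. Each has $N^i\le C\bar D$ by (15), and by (9) its index is

$$B^i=B^h+O(1/t)=\mu_h+O(t^{-\theta}+t^{-1/3}).$$

At most $\sqrt{\bar D}$ of them have $N^i<\sqrt{\bar D}$. Apply Lemma 1(b) between the first and last of the others. The ticks during plays of $i$ total $O(\bar D/t)$. The remaining ticks and the noise term of (T2) total $O(\bar D^{-1/4}\ln t)$.

With $\theta'=\min\{\theta,1/100\}$, there are therefore $O(\bar Dt^{-\theta'})$ cold failures. By (T2), the same bound holds for the departures. For large $t$ it follows that

$$D(t')-D(t)\le\bar D\,t^{-\theta'/2}.$$

This forces $t'=2t$, and

$$D(2t)\le(1+t^{-\theta'/2})D(t)+t^{1/20}\le(2t)^{1-\theta}.$$

Theorem 2 starts this recursion, and iterating it gives $D(t)=O(t^{1/20})$. The chain of peaceful slots continues forever. Channels only improve along it, so it eventually shows one proper assignment $h$. All later slots that differ from $h$ lie in gaps of the chain. Up to time $t$ these gaps have total length at most $D(t+1)\ln^5t=O(t^{1/15})$. ∎

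## Appendix D: Proof of Theorem 4

By Theorem 3 and (9), we have $B^{h_jj}(t)=v_j+O(t^{-1/3})$. For $i\ne h_j$ and large $t$, we have $N^{ij}(t)\le t^{1/10}$. By Lemma 1(a), a visit to such a channel starts at index $v_j+O(t^{-1/3})$. Unplayed channels have index at most $v_j+o(1)$, so every count tends to infinity and $G^{ij}\to g_{ij}$.

**Step 1: Absences are eventually disjoint.** Fix one of the finitely many possible assignments $h$, a user $j$ and a channel $i\ne h_j$. Let $E_u$ be the event that all of the following hold:

- User $j$ plays $h_j$ at $u-1$, with count at least $u/2$, and $N^{ij}(u)\le u^{1/10}$.
- Some other user is away from $h$ at $u$.
- At most $u^{1/10}$ slots up to $u$ have had another user away.

Condition on the history before $u$, except for the latest reading $R$ of $(i,j)$. This determines $E_u$. As in Appendix A, $R$ has its original distribution function $F$, conditioned on $R\le\bar r$. Here $\bar r$ is the largest value that keeps $i$ from being selected between its last play and $u-1$.

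On $E_u$, the ratio $B^{ij}/B^{h_jj}$ grows by a factor at most $1+C/u$ from $u-1$ to $u$. Selecting $i$ at $u$ therefore requires $R\ge\bar r-CN^{ij}/u$. Consequently

$$\mathbb P\big(E_u,\ \mathcal A_j(u)=i,\ F(R)\ge u^{-1/5}\big)\le Cu^{-7/10}\,\mathbb P(E_u).$$

At most $(2t)^{1/10}$ of the events $E_u$ with $t\le u\le2t$ can occur, so these probabilities are summable. Moreover, the $n$-th reading satisfies $F(R)\ge n^{-2}$ for all large $n$, almost surely. The restriction on $F(R)$ is thus eventually automatic.

By the Borel–Cantelli lemma, only finitely many absences begin in a slot in which another user is away. Absences are therefore eventually disjoint.

**Step 2: The limit is an equilibrium.** Suppose $i\notin O_j$ and $\mu_{ij}>v_j$. User $j$ starts infinitely many visits to $i$. Fix a small $\varepsilon>0$. Call such a start *favorable* if, for every $n\ge1$:

- the channel is free in at least $(\pi-\varepsilon)n$ of the next $n$ slots, and
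- the next $n$ readings of the pair average at least $g-\varepsilon$.

Each start is favorable with conditional probability at least some $c>0$. To see this, require a fixed number of initial free slots with readings above $g$, and use the strong law afterwards. By Lévy's zero–one law, infinitely many starts are favorable.

At a late favorable start, Step 1 excludes collisions during the visit. By (16), the first $n\le\ln^5t$ plays increase the surplus by at least $(\mu_{ij}-v_j-C\varepsilon-o(1))n>0$. The visit then lasts more than $\ln^5t$ slots, contrary to Theorem 3.

**Step 3: Channels of neighbors.** Let $i\in O_j$. By Step 1, all late plays of $i$ by $j$ collide, so $W^{ij}$ is bounded. The index is at least $v_j-o(1)$ at plays of $i$, and at most $v_j+o(1)$ at plays of $h_j$. Hence $g_{ij}\sqrt{\ell/N^{ij}}\to v_j$, which is (4). Each late slot with a collision contains exactly one such play, and this gives the collision count.

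**Step 4: The remaining channels.** Let $i\notin O_j\cup\{h_j\}$, so that $\mu<v:=v_j$. Take two consecutive visits to $i$, starting at $t<t'$ with counts $N<N'$. Use (2) for the first play if it fails, and (3) for the rest of the visit. Both visits start at index $v+O(t^{-1/3})$, so

$$\frac{1/2-\xi}{N+1}\,\mathbb 1\{\text{failure at }t\}\le\Big(\frac gv+o(1)\Big)\frac{\sqrt{\ell(t')}-\sqrt{\ell(t)}}{\sqrt{N'}}+O(t^{-1/3}).$$

Multiply by $N+1$, which is at most $N'$ and is $o(t^{1/3})$. Then sum over the first $V$ visits. By the strong law for martingales, the left sides sum to at least $(p/2-o(1))V$. Since $g/v<1/\pi\le1/p$, we get

$$V\le(2/p^2+o(1))\sqrt{N\ell}.$$

By (8), $W\le(\pi+o(1))N+|\rho|V/(2p)$. At a play of $i$ we also have $v-o(1)\le g(W/N+\sqrt{\ell/N})$. Together these give

$$v-\mu-o(1)\le g\big(1+|\rho|/p^3+o(1)\big)\sqrt{\ell/N},$$

which is (5).

If $\rho=0$, then $W/N\to\pi$, because late plays of $i$ do not collide. The bound $B^{ij}\le v+o(1)$ at plays of $h_j$ then gives the matching lower bound on $N$. ∎
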